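\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{sketch}{\noindent{\bf\emph{Sketch of proof.} }}{\hfill$\square$\medskip}
\newcommand{\alg}{\mathtt{ALG}}
\newcommand{\opt}{\mathtt{OPT}}
\newcommand{\bal}{\mathtt{Balance}}
\newcommand{\CR}{\mathtt{CR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Tight bounds for online matching with routed budget refills}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online bipartite matching with capped budgets when the algorithm, besides matching the requests, decides which node receives each refill. When the recipients are prescribed, a randomized algorithm achieves the competitive ratio $1-1/e$. We show that this guarantee is lost when they are chosen. For adversarial arrivals, a common cap $K$ and arbitrarily many nodes, the optimal deterministic ratio is exactly $K/(2K+1)$, it is attained by $\bal$, and no randomized algorithm exceeds $1/2$. This holds even if refills are periodic and may be sent to any node, provided that the period is long and steps without a request are allowed. We also find the exact deterministic ratio when the algorithm has a different cap or more refills than the benchmark.

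We then allow transfers of budget between nodes, which gives single-commodity routing in an adversarial network with finite buffers. Against schedules with cap $k$ whose units visit at most $L$ nodes on average, and for $\varepsilon<1/2$, a deterministic algorithm can guarantee the ratio $1-\varepsilon$ if and only if $K\ge(L/\varepsilon-1)(k+1)$. A randomized algorithm still needs $K\ge(L/\varepsilon-1)k$. For $L\ge2$ and equal caps tending to infinity, the optimal ratio lies between $1/(4L-2)-o(1)$ and $1/(4L-4)$.
\end{abstract}

\section{Introduction}

A matching system that runs for a long time must renew the capacity it consumes, and its operator often decides where the new capacity goes. An advertiser divides new funds among campaigns, and a retailer divides a delivery among warehouses. This decision is taken without knowing future demand, just like the matching decision. We determine what it costs to take both decisions online.

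\paragraph{Online matching with prescribed refills.}
In online $b$-matching, a set $U$ of nodes with budgets is known in advance. Requests arrive one by one, and each may be matched irrevocably to a neighbor with positive budget. The optimal randomized ratio is $1-1/e$ \cite{KVV}. The rule $\bal$, which chooses a neighbor with the largest remaining budget, has the optimal deterministic ratio $1-(1+1/b)^{-b}$ \cite{KP}. Cherifa, Calauz\`enes and Perchet \cite{CCP} asked how these guarantees change when budgets are refilled. They considered periodic refills on adversarial graphs, and random refills with capped budgets on random graphs. In both of their models, the recipient of each refill is part of the input.

\paragraph{The routed refills setting.}
We keep their capped dynamics,
\begin{equation}\label{eq:dyn}
b_{u,t}=\min\bigl(K,\;b_{u,t-1}-x_{u,t}+\eta_{u,t}\bigr),
\end{equation}
and let the algorithm choose the refill $\eta_{u,t}$ as well as the match $x_{u,t}$. A refill comes with a set of eligible nodes, as a request comes with a set of neighbors. The offline benchmark has the same freedom.

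The model can also be read as a queueing system. The missing budget $K-b_{u,t}$ is the length of a queue, a request is a packet that must be admitted to one of several queues, and a refill is an opportunity to serve a queue. Admitting to the shortest queue and serving the longest one is the two-sided version of $\bal$.

\paragraph{The budget transfers.}
A unit of budget may also pass through several nodes before it is spent. With such transfers, the problem is to route one commodity through a network with finite buffers whose usable links change adversarially. There $\bal$ becomes the backpressure rule, and the basic question is how much buffer space makes up for not knowing the future.

\paragraph{The contributions.}
The algorithm has cap $K$ and the benchmark has cap $k$. Ratios are taken in the worst case over the number of nodes.
\begin{itemize}
\item Without transfers, the optimal deterministic ratio is $K/(K+k+1)$, and no randomized algorithm exceeds $K/(K+k)$. For equal caps these are $K/(2K+1)$ and $1/2$. Both impossibility results hold for refills that may go anywhere and arrive with a long fixed period, when steps without a request are allowed.
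\item We give the exact deterministic ratio when the algorithm also receives $s$ units per refill instead of one. The same rule $\bal$ is optimal for all integers $K,k,s$, and the formula of \cite{KP} is the limit $s\to\infty$. Randomization gives no gain in the limit of large caps (Theorems~\ref{th:bal} and~\ref{th:hard}).
\item With transfers, against schedules of average path length at most $L$, the optimal deterministic ratio is $1-L(k+1)/(K+k+1)$ whenever this number is at least $1/2$. Randomization can at best replace $k+1$ by $k$ in this formula. For smaller caps we give bounds that agree to first order when $L$ and $K/L$ are large (Theorems~\ref{th:net}--\ref{th:netrand}).
\end{itemize}
The algorithms are classical, and their analysis sharpens familiar potential arguments. The main new results are the matching impossibility theorems, which apply to all online algorithms. We do not determine the exact randomized ratio for a fixed finite cap.

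\section{The bipartite framework}\label{sec:bip}

Earlier work treats one of the two decisions at a time. For prescribed refills without caps, the ratio $1-1/e$ is attained by a version of Ranking \cite{CCP}, and asymptotically by batching methods when initial inventories are large \cite{FNS,KLU}. If instead each request has one neighbor and refills may go anywhere, the model is the multi-queue switch. Its optimal ratio is again $1-1/e$, for randomized algorithms and for fractional ones \cite{AR,AL,Bie}. In that problem, serving the longest queue guarantees no more than $1/2$ for large buffers, and other deterministic rules do better \cite{AS}. One might therefore expect a suitable algorithm to beat $\bal$ when the two decisions are combined. We show that none does. A barrier at $1/2$ is also known in the different model of edge arrivals \cite{GKMSW}.

\subsection{Model}

Fix integers $K,k,s\ge1$. An instance $G$ has nodes $U=\{1,\dots,n\}$ and steps $t=1,\dots,T$. Each step has two parts.
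\begin{enumerate}
\item A request with neighborhood $N_t\subseteq U$ is revealed. It may be matched to one node of $N_t$ with positive budget.
\item A refill with eligible set $S_t\subseteq U$ is revealed. The algorithm distributes at most $s$ indivisible units among the nodes of $S_t$.
\end{enumerate}
Either set may be empty. This differs from the adversarial model of \cite{CCP}, where every step has a request with a neighbor.

The budgets of the algorithm start at $K$ and follow \eqref{eq:dyn}, and $\alg(G)$ is its number of matches. The benchmark $\opt(G)$ is the largest number of matches achievable offline with initial budgets $k$, cap $k$, and one unit per refill. The basic problem is $K=k$, $s=1$. For a class $\cG$ of instances, let
\[
\CR(\alg,\cG)=\inf_{G\in\cG,\ \opt(G)>0}\frac{\E[\alg(G)]}{\opt(G)} .
\]
The expectation is over the algorithm's randomness, so the adversary is oblivious. We write $\cG^{\rm all}$ for the class of all instances. The subclass $\cG^{\rm free}$ consists of those in which, for some period $m$, we have $S_t=U$ when $m$ divides $t$ and $S_t=\emptyset$ otherwise. Algorithms may know $n$, $m$ and $T$.

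The algorithm $\bal$ matches each request to a neighbor of largest budget, if that budget is positive. It places the refill units one at a time, each on an eligible node of smallest budget, if that budget is below $K$. Ties are broken arbitrarily.

\begin{remark}
Caps alone do not destroy the ratio $1-1/e$. Suppose that $K=k$, $s=1$ and $|S_t|\le1$ for all $t$. Number the units of each node in order of arrival, and join a request to the $K$ most recent units of each neighbor. A node that always spends or drops its oldest unit runs the earliest-deadline-first rule on this graph. It can therefore serve a set of requests exactly when they can be matched to distinct units, and Ranking \cite{KVV} applies. This device comes from \cite{AR}.
\end{remark}

\subsection{Main results}

Define
\[
\Gamma=\frac1{k+1}\sum_{i=1}^{K}\Bigl(\frac{k+1}{k+1/s}\Bigr)^{i},
\qquad
\bar\Gamma=\frac1k\int_0^K e^{(1-1/s)z/k}\,\mathrm dz .
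\]

\subsubsection{The ratio of $\bal$}

\begin{theorem}\label{th:bal}
For all integers $K,k,s\ge1$,
\[
\CR(\bal,\cG^{\rm all})\ge\frac{\Gamma}{1+\Gamma}.
\]
\end{theorem}

\begin{sketch}
Each node gets a price that decreases with its budget. The prices are chosen so that a unit of budget pays the same total amount, when it is placed and when it is spent, at every budget level. Appendix~\ref{app:bal} gives the proof.
\end{sketch}

\subsubsection{Optimality of $\bal$}

\begin{theorem}\label{th:hard}
For all integers $K,k,s\ge1$,
\[
\sup_{\alg\ \mathrm{deterministic}}\CR(\alg,\cG^{\rm free})\le\frac{\Gamma}{1+\Gamma},
\qquad
\sup_{\alg\ \mathrm{randomized}}\CR(\alg,\cG^{\rm free})\le\frac{\bar\Gamma}{1+\bar\Gamma}.
\]
Both bounds remain true if an additive loss independent of $T$ is permitted.
\end{theorem}

\begin{sketch}
The adversary lets a batch of refills pass, and then plays a triangular request sequence, as in \cite{KVV,KP}, on nodes that the algorithm left poor. The benchmark has put the whole batch on these nodes. The difficulty is to choose the batch size. The batch must be too small to raise the targeted budget level noticeably, and too large to be absorbed by the nodes below that level. A weighted pigeonhole argument always provides a suitable level and size. The potential from Theorem~\ref{th:bal} then barely increases, whatever the algorithm does. Appendix~\ref{app:hard} gives the proof.
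\end{sketch}

For $s=1$ the two ratios are $K/(K+k+1)$ and $K/(K+k)$. In particular, the best deterministic ratio with unit caps is $1/3$. If $k\to\infty$ with $K/k$ and $s$ fixed, then $\Gamma\to\bar\Gamma$, so $\bal$ is asymptotically optimal among randomized algorithms too.

The formula also measures the value of extra refills. The limiting loss $1/(1+\bar\Gamma)$ is $1/(1+K/k)$ for $s=1$, but it decays exponentially in $K/k$ for every $s\ge2$. As $s\to\infty$, the deterministic ratio tends to $1-(1+1/k)^{-K}$, which for $K=k$ is the ratio of \cite{KP}.

\section{The network framework}\label{sec:net}

Moving units along large differences of queue length goes back to Tassiulas and Ephremides \cite{TE} and to Awerbuch and Leighton \cite{AwL}. The closest earlier result is due to Awerbuch, Brinkmann and Scheideler \cite{ABS}. In adversarial networks, their balancing rule with a threshold attains a fraction $1-\varepsilon$ of the offline throughput with buffers larger by a factor of order $L/\varepsilon$, where $L$ is the average offline path length. They allow several commodities. For one commodity, we determine the exact requirement over all deterministic algorithms, and we show that randomization barely lowers it.

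\subsection{Model}

Add a source and a sink to $U$. At each step the adversary reveals a set $E_t$ of arcs, possibly empty. An arc is a \emph{refill} from the source to a node, a \emph{transfer} between two distinct nodes, or a \emph{delivery} from a node to the sink. The algorithm may move one unit along one arc of $E_t$. A node can send only if its budget is positive, and a unit sent to a full node is lost. All nodes start full, and $\alg(G)$ counts the deliveries.

Consider an offline schedule with cap $k$ that makes $D$ deliveries and $H$ transfers. Its average path length, measured in nodes of $U$, is $1+H/D$. For a real $L\ge1$, let $\opt_L(G)$ be the largest $D$ among such schedules with $H\le(L-1)D$, and let
\[
\CR_L(\alg)=\inf_{G,\ \opt_L(G)>0}\frac{\E[\alg(G)]}{\opt_L(G)} .
\]
The algorithm has cap $K$ and may make any number of transfers. The model of Section~\ref{sec:bip} with $s=1$ is a special case, after splitting each step in two.

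For a threshold $\theta$, give the score $K-b_u$ to a refill of $u$, the score $b_u$ to a delivery from $u$, and the score $b_u-b_w-\theta$ to a transfer from $u$ to $w$. The algorithm $\bal_\theta$ uses an arc of largest score, if that score is positive. This is the threshold balancing rule of \cite{ABS}, adapted to a choice among arcs.

\subsection{Main results}

\begin{theorem}\label{th:net}
For integers $K,k\ge1$ and reals $L\ge1$ and $1\le\theta\le k+1$,
\[
\CR_L(\bal_\theta)\ge\frac{\theta-1}{k}\Bigl(1-\frac{L\theta}{K+\theta}\Bigr).
\]
\end{theorem}

The proof, in Appendix~\ref{app:net}, uses a quadratic potential. The choice $\theta=k+1$ does not depend on $L$, and it is optimal whenever its guarantee is at least $1/2$.

\begin{theorem}\label{th:netdet}
If $K\ge(2L-1)(k+1)$, then
\[
\sup_{\alg\ \mathrm{deterministic}}\CR_L(\alg)=1-\frac{L(k+1)}{K+k+1}.
\]
\end{theorem}

\begin{sketch}
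Nodes are sorted into classes by their online and offline budgets, and the adversary has a finite list of local moves. A Cauchy--Schwarz argument shows that, however the classes and the offline transfers are priced, some move is unprofitable for the algorithm. The adversary adjusts these prices over time so that no class runs out of nodes and the offline paths stay short. Appendix~\ref{app:netdet} gives the proof.
\end{sketch}

\begin{theorem}\label{th:netrand}
Let $\alg$ be any randomized algorithm.
\begin{enumerate}
\item[(a)] If $K\ge(2L-1)k$, then $\CR_L(\alg)\le1-\dfrac{Lk}{K+k}$.
\item[(b)] If $L\ge2$, then $\CR_L(\alg)\le\dfrac{K}{4(L-1)k}$.
\end{enumerate}
Part (b) also holds for instances with one arc per step. For $L\ge3$ so does part (a), with $L-2$ in place of $L$ in its hypothesis and on its right-hand side.
\end{theorem}

\begin{sketch}
Each node performs a persistent random walk between the source and the sink, and transfers join nodes at the same position. Away from the endpoints the position is a martingale, so an online algorithm makes no expected progress by changing carriers. The benchmark always boards a node that is about to move forward. Appendix~\ref{app:netrand} gives the proof.
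\end{sketch}

These results have three direct consequences, proved in Appendix~\ref{app:cor}. The first is the buffer requirement.

\begin{corollary}\label{cor:buf}
Let $0<\varepsilon<1/2$. A deterministic algorithm with $\CR_L\ge1-\varepsilon$ exists if and only if $K\ge(L/\varepsilon-1)(k+1)$. A randomized one exists only if $K\ge(L/\varepsilon-1)k$.
\end{corollary}

The second concerns networks in which the algorithm has no extra space.

\begin{corollary}\label{cor:eq}
If $L\ge2$ and $K=k\ge2L-1$, the optimal deterministic and randomized values of $\CR_L$ lie between $\frac1{4L-2}-\frac1{2k}$ and $\frac1{4L-4}$.
\end{corollary}

The instances behind Theorem~\ref{th:hard} are large. The third consequence is that, with restricted refills, $18$ nodes already force the ratio down to $3/5<1-1/e$.

\begin{corollary}\label{cor:deg}
In the bipartite framework with $K=k$ and $s=1$, and for any integer $d\ge2$, no randomized algorithm has ratio above $d/(2d-1)$ on the instances with $2d^2$ nodes and $|N_t|,|S_t|\le d$.
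\end{corollary}

\section{Conclusion}

When refills must be routed online, the best ratio for capped online matching falls from $1-1/e$ to at most $1/2$, and $\bal$ is exactly optimal among deterministic algorithms. With a threshold it remains optimal in networks, as long as its guarantee is at least $1/2$.

Two questions are left open. The first is the randomized ratio for a fixed cap, which for unit caps lies between $1/3$ and $1/2$. The second is the exact network ratio when $K<(2L-1)(k+1)$ and $L>1$.

\appendix

\section{Bipartite Case}

In both appendices, $o_u$ is the budget of node $u$ in an offline schedule. The node is \emph{loaded} if $o_u=k$ and \emph{vacant} if $o_u=0$. The schedules that we construct may start below the cap. This is harmless, since a feasible schedule stays feasible when its initial budgets are increased.

\subsection{A potential function}

\begin{lemma}\label{lem:price}
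Let $(I,\lambda)$ be either $(\{0,\dots,K\},1/\Gamma)$ or $([0,K],1/\bar\Gamma)$. There are a decreasing Lipschitz function $v$ and a nondecreasing function $F$ on $I$, with $v(0)=1$, $v(K)=0$ and $F(0)=0$, such that $\phi(y,o)=F(y)-o\,v(y)$ satisfies, for all $y'\le y$ in $I$,
\begin{align}
F(y)-F(y')&\le(y-y')\,v(y')/s,\label{eq:up}\\
\phi(y,k)-\phi(y',k)&\ge(y-y')\,(\lambda+v(y)).\label{eq:down}
\end{align}
In the discrete case, both are equalities when $y=y'+1$.
\end{lemma}

\begin{proof}
In the discrete case, put $\rho=(k+1)/(k+1/s)$ and
\[
v(b)=\frac{\lambda}{k+1}\sum_{i=1}^{K-b}\rho^i,\qquad F(b)=\frac1s\sum_{j=0}^{b-1}v(j).
\]
Then $(k+1/s)v(b-1)=(k+1)v(b)+\lambda$. Hence
\[
\phi(b,k)-\phi(b-1,k)=\frac{v(b-1)}s+k\bigl(v(b-1)-v(b)\bigr)=\lambda+v(b).
\]
In the continuous case, put
\[
v(y)=\frac\lambda k\int_0^{K-y}e^{(1-1/s)z/k}\,\mathrm dz,\qquad F(y)=\frac1s\int_0^yv(z)\,\mathrm dz .
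\]
Then $-kv'=\lambda+(1-1/s)v$, so $\partial_y\phi(y,k)=\lambda+v(y)$. In both cases the choice of $\lambda$ gives $v(0)=1$. The inequalities follow by summing or integrating, since $v$ is decreasing.
\end{proof}

Let $A$ be the expected number of matches made so far by the algorithm, and let $y_u$ be its expected budget at $u$. Let $A^*$ be the number of matches of an offline schedule. Both proofs below follow the quantity
\begin{equation}\label{eq:psi}
\Psi=(1+\lambda)A-A^*+\sum_{u\in U}\phi(y_u,o_u).
\end{equation}

\subsection{Proof of Theorem~\ref{th:bal}}\label{app:bal}

Use the discrete case of Lemma~\ref{lem:price} and an optimal offline schedule. We show that $\Psi$ does not decrease over a request or a refill.

\paragraph{Requests.}
Account for the offline action first. A match to $w\in N_t$ lowers $\Psi$ by $1-v(y_w)$. If $\bal$ cannot match, then $y_w=0$ and this loss is zero. Otherwise $\bal$ uses a node of budget $b=\max_{u\in N_t}y_u$. The difference $\phi(b,o)-\phi(b-1,o)$ increases with $o$, so it is at most $\lambda+v(b)$. The online match therefore raises $\Psi$ by at least $1-v(b)$. This is nonnegative and covers the offline loss.

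\paragraph{Refills.}
Suppose that $S_t\ne\emptyset$, and account for $\bal$ first. Let $b$ be the smallest budget in $S_t$ after its action. If $b<K$, all $s$ units were placed, each on a node whose budget was then at most $b$. Each raised $\Psi$ by at least $v(b)/s$, so the total gain is at least $v(b)$. This also holds if $b=K$, since $v(K)=0$. The offline unit then lowers $\Psi$ by at most $v(b)$.

\paragraph{Conclusion.}
Initially every term of the sum in \eqref{eq:psi} equals $F(K)$, which is the maximum of $\phi$. Thus $(1+\lambda)A\ge A^*$ at the end, and $1/(1+\lambda)=\Gamma/(1+\Gamma)$.\qed

\subsection{Proof of Theorem~\ref{th:hard}}\label{app:hard}

Use the discrete case of Lemma~\ref{lem:price} for a deterministic algorithm, and the continuous case for a randomized one. The construction depends only on the expected budgets $y_u$. These are determined by the prefix already built, so the result is a fixed instance. Constants in $O(\cdot)$ depend only on $K,k,s$.

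Fix an integer $d\ge2$, and put $n=Kd^{2Kd+5}$ and $m=kn$. Divide $[0,K]$ into $Kd$ consecutive \emph{bands} of length $1/d$, numbered upward from $1$. The instance consists of rounds, and all nodes are vacant between rounds. In each round the adversary
\begin{enumerate}
\item chooses a band and a batch size $B$;
\item lets $kB$ refills pass, with no request between them;
\item issues $kB$ requests before the next refill.
\end{enumerate}
We will have $B\le n$, so the requests fit in one period. The offline schedule will match all of them, and $\Psi$ will increase by at most $O(B/d)$.

\paragraph{Choice of the band.}
Let $n_i$ be the number of nodes with $y_u$ in band $i$. Choose $j$ to maximize $n_jd^{-2j}$, and let $B=\lfloor n_j/d\rfloor$. Some band contains at least $n/(Kd)$ nodes, so $n_j\ge d^4$. Therefore
\begin{equation}\label{eq:band}
B\ge d^3,\qquad \sum_{i<j}n_i\le n_j\sum_{l\ge1}d^{-2l}\le\frac{2n_j}{d^2}\le\frac{4B}d .
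\end{equation}
Let $W$ be the set of nodes now in band $j$, and let $a=\min_{u\in W}y_u$.

\paragraph{The refills.}
During the $kB$ refills, no expected budget decreases, and their sum grows by at most $skB$. Apply \eqref{eq:up} to the nodes of bands $j$ and higher, and bound the gain of any other node by $F(K)$. By \eqref{eq:band}, the algorithm raises $\Psi$ by at most
\[
kB\,v(a)+4F(K)B/d .
\]
The offline schedule uses these refills to load the $B$ nodes of $W$ whose expected budgets grew least. Each of these grew by at most $skB/(n_j-B)\le sk/(d-1)$, so each now has $y_u\le a+O(1/d)$. Loading $u$ lowers $\Psi$ by $kv(y_u)\ge kv(a)-O(1/d)$. The net increase of $\Psi$ is thus at most $O(B/d)$.

\paragraph{The requests.}
While some band contains $d$ loaded nodes, choose $d$ of them and issue $k$ requests adjacent to exactly these nodes. Let $y_u$ be their expected budgets before these requests, and let $\bar y$ be the largest one. Let $z_u$ be the expected number of these requests matched to $u$, so that $\sum_uz_u\le k$. By \eqref{eq:down}, the algorithm raises $\Psi$ by at most
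\[
\sum_uz_u\bigl(1-v(y_u)\bigr)\le k\bigl(1-v(\bar y)\bigr).
\]
One of the chosen nodes, say $w$, has $z_w\le k/d$. The offline schedule matches all $k$ requests to $w$, which becomes vacant. Since $y_w-z_w\ge\bar y-(k+1)/d$, this lowers $\Psi$ by
\[
k\bigl(1-v(y_w-z_w)\bigr)\ge k\bigl(1-v(\bar y)\bigr)-O(1/d).
\]
There are at most $B$ such groups of requests, so together they raise $\Psi$ by at most $O(B/d)$.

Fewer than $Kd^2$ loaded nodes remain. For each one, issue $k$ requests adjacent only to it, and let the offline schedule match them. By \eqref{eq:down}, this raises $\Psi$ by at most $k$ per node. The total is $O(d^2)$, which is $O(B/d)$ by \eqref{eq:band}. All nodes are now vacant.

\paragraph{Computation of the ratio.}
Given $T$, play rounds until the next one does not fit, and issue no request afterwards. Rounds have bounded length, so $A^*\to\infty$ as $T\to\infty$. The sum in \eqref{eq:psi} is always $O(n)$ in absolute value. Summing over the rounds and using $A^*\le\opt(G)$ gives
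\[
(1+\lambda)\,\E[\alg(G)]\le\bigl(1+O(1/d)\bigr)\opt(G)+O(n).
\]
Let $T\to\infty$, which removes any additive loss independent of $T$, and then let $d\to\infty$.\qed

\section{Network Case}

\subsection{Proof of Theorem~\ref{th:net}}\label{app:net}

An arc of positive score has neither an empty tail nor a full head, so $\bal_\theta$ is feasible and loses no unit. Put $\alpha=(\theta-1)/k\in[0,1]$ and $g_u=K-b_u$. Let $A$ count the online deliveries, and let $D$ and $H$ count the deliveries and transfers of a schedule attaining $\opt_L$. Consider
\[
\Psi=(K+\theta)A-\alpha(KD-\theta H)-\sum_u\Bigl(\frac{g_u(g_u+1)}2+\alpha\,o_ug_u\Bigr).
\]
In each step, account for the offline move first. For each of the three kinds of arc, this move changes $\Psi$ by $-\alpha$ times the score of the arc. Discarding an overflowing offline unit can only raise $\Psi$.

Adding an online unit to $w$ raises $\Psi$ by at least $g_w$. Removing one from $u$ lowers it by at most $g_u+1+\alpha k=g_u+\theta$, and a delivery adds a further $K+\theta$. An online move therefore raises $\Psi$ by at least its score.

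Since $\bal_\theta$ takes the largest score when it is positive, $\Psi$ never decreases over a step. It starts at $0$, so at the end
\[
(K+\theta)A\ge\alpha(KD-\theta H)\ge\alpha\bigl(K-(L-1)\theta\bigr)D .
\]
Dividing by $K+\theta$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:netdet}}\label{app:netdet}

The lower bound is Theorem~\ref{th:net} with $\theta=k+1$. For $L=1$ the upper bound follows from Theorem~\ref{th:hard}, so let $L>1$. Put
\[
r=\frac K{k+1}\ge2L-1,\qquad c=1-\frac L{r+1}\ge\frac12 .
\]
Constants in $O(\cdot)$ depend only on $K,k,L$. The proof has three parts:
\begin{enumerate}
\item a reduction to prescribed initial budgets;
\item a list of local moves, and a lemma that selects one of them;
\item a rule for chaining the moves.
\end{enumerate}

\paragraph{Initial budgets.}
Given a deterministic $\alg$, let $\alg'$ start from any prescribed budgets $b'_u\le K$. At each step it tries the arc chosen by $\alg$, and does nothing if its own tail is empty. Then $b'_u\le b_u$ at all times. Moreover, the quantity
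\[
\alg-\alg'+\sum_u(b_u-b'_u)
\]
never increases. This is clear when both algorithms move. When only $\alg$ moves, the difference at the tail drops by one, and the difference at the head, or in deliveries, rises by at most one. Hence
\begin{equation}\label{eq:shadow}
\alg(G)\le\alg'(G)+nK .
\end{equation}
The adversary plays against $\alg'$, and ``budget'' below refers to $\alg'$.

\paragraph{The moves.}
Between moves, every node is loaded or vacant. Its \emph{class} is this status together with its budget. A move lasts $k$ steps and is of one of three kinds.
\begin{itemize}
\item A \emph{delivery move at $b$} takes $k+1$ loaded nodes of budget $b$ and offers their arcs to the sink.
\item A \emph{refill move at $b$} takes $k+1$ vacant nodes of budget $b$ and offers their arcs from the source.
\item A \emph{transfer move at $(b,b')$} takes $k+1$ loaded nodes of budget $b$ and $k+1$ vacant nodes of budget $b'$, and offers all arcs from the first group to the second.
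\end{itemize}
Once $\alg'$ has used a node, the arcs at that node are withdrawn for the rest of the move. In each group, some node stays unused and so keeps its arcs throughout. The offline schedule uses one such node per group in all $k$ steps, which reverses its status.

For one move, let $\Delta A$ be the number of deliveries of $\alg'$, and let $\Delta D$ and $\Delta H$ be the numbers of offline deliveries and transfers. Let $\xi\in\mathbb Z^{2(K+1)}$ be the change in the vector of class sizes.

\begin{lemma}\label{lem:move}
For every $\varphi\in\mathbb R^{2(K+1)}$ and every $\beta\ge0$, there is a move such that, whatever $\alg'$ does,
\begin{equation}\label{eq:move}
\Delta A-c\,\Delta D+\beta\bigl(\Delta H-(L-1)\Delta D\bigr)+\langle\varphi,\xi\rangle\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\varphi_1(b)$ and $\varphi_0(b)$ for the coordinates of the loaded and vacant classes of budget $b$. Put
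\[
\alpha=c+(L-1)\beta,\qquad p(b)=\frac{\varphi_0(b)-\varphi_1(b)}k,\qquad w_i(b)=\varphi_i(b)-\varphi_i(b-1).
\]
If $\alg'$ acts in $j\le k$ of the steps, then for $1\le b,b'\le K$ the left side of \eqref{eq:move} equals
\begin{align*}
&j\bigl(1-w_1(b)\bigr)-k\bigl(\alpha-p(b)\bigr)&&\text{for a delivery move at }b,\\
&j\,w_0(b)-k\,p(b-1)&&\text{for a refill move at }b-1,\\
&j\bigl(w_0(b')-w_1(b)\bigr)-k\bigl(p(b'-1)-p(b)-\beta\bigr)&&\text{for a transfer move at }(b,b'-1).
\end{align*}
It equals $k(p(0)-\alpha)$ for a delivery move at $0$, and $-kp(K)$ for a refill move at $K$.

Suppose that every move admits a response with positive value. Then $p(0)>\alpha$ and $p(K)<0$. For $z\in[0,\alpha]$, let $b=b(z)$ be the least index with $p(b)<z$, so that $p(b)<z\le p(b-1)$. Define the step functions
\[
f(z)=w_1(b)-p(b),\qquad g(z)=w_0(b)-p(b-1).
\]
Then $f(z)-g(z)=(k+1)(p(b-1)-p(b))>0$. The set of $z$ with $b(z)=b$ has length at most $p(b-1)-p(b)$ when it is nonempty. Hence
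\begin{equation}\label{eq:int}
\int_0^\alpha\frac{\mathrm dz}{f(z)-g(z)}\le\frac K{k+1}=r .
\end{equation}
If $jX>kY$ with $Y\ge0$ and $0\le j\le k$, then $X>Y$. Apply this to the three displayed values, with $b=b(z)$ and, when $z+\beta\le\alpha$, with $b'=b(z+\beta)$. We obtain
\begin{equation}\label{eq:fg}
f(z)<1-\alpha,\qquad g(z)>0,\qquad f(z)<g(z+\beta)+\beta .
\end{equation}
The first two inequalities and \eqref{eq:int} give $\alpha<1$ and $\alpha/(1-\alpha)<r$, that is, $\alpha<r/(r+1)$. On the other hand, by definition,
\begin{equation}\label{eq:alpha}
\alpha=\frac r{r+1}-(L-1)\Bigl(\frac1{r+1}-\beta\Bigr).
\end{equation}
It follows that $\beta<1/(r+1)<1/2\le\alpha$. By \eqref{eq:fg},
\[
\int_0^\alpha(f-g)=\int_{\alpha-\beta}^\alpha f-\int_0^\beta g+\int_0^{\alpha-\beta}\bigl(f(z)-g(z+\beta)\bigr)\,\mathrm dz
\le\beta(1-\alpha)+\beta(\alpha-\beta)=\beta(1-\beta).
\]
With \eqref{eq:int}, the Cauchy--Schwarz inequality gives $\alpha^2\le r\beta(1-\beta)$. Since $r\beta<1-\beta$, the inequality between geometric and arithmetic means is strict, and
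\[
\alpha<\frac{r\beta+1-\beta}2=\frac r{r+1}-\frac{r-1}2\Bigl(\frac1{r+1}-\beta\Bigr).
\]
This contradicts \eqref{eq:alpha}, because $(r-1)/2\ge L-1$.
\end{proof}

\paragraph{Chaining the moves.}
The adversary runs a drift-plus-penalty rule \cite{Nee}, in the spirit of Blackwell's approachability argument \cite{Bla}. It makes $M$ moves. Let $A,D,H,\Xi$ be the running sums of $\Delta A,\Delta D,\Delta H,\xi$. Put
\[
Q=H-(L-1)D,\qquad\delta=M^{-1/2},\qquad V=\frac\delta2\bigl(\|\Xi\|_2^2+(Q_+)^2\bigr).
\]
Each move is the one given by Lemma~\ref{lem:move} for $\varphi=\delta\,\Xi$ and $\beta=\delta\,Q_+$. Increments are bounded, so
\[
\Delta V\le\langle\varphi,\xi\rangle+\beta\,\Delta Q+O(\delta).
\]
By \eqref{eq:move}, after every move,
\begin{equation}\label{eq:drift}
A-cD+V\le O(\sqrt M).
\end{equation}
In particular $V=O(M)$, so $\|\Xi\|_2$ and $Q_+$ stay below $CM^{3/4}$ for a constant $C$. Start with $\lceil CM^{3/4}\rceil+k+1$ nodes in each class. By induction, the selected move is then always available, and $n=O(M^{3/4})$.

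The numbers of refill moves and delivery moves differ by the change in the number of loaded nodes, which is $O(M^{3/4})$. Also $H\le(L-1)D+O(M^{3/4})$. Hence $D=\Omega(M)$ at the end.

Finally, append $\lceil Q_+/(L-1)\rceil$ pairs of steps, each offering a refill of one fixed node and then a delivery from it. Each pair gives one delivery to the offline schedule and at most one to the algorithm. The offline schedule now has average path length at most $L$. Empty steps bring the length up to a horizon fixed in advance. By \eqref{eq:shadow} and \eqref{eq:drift},
\[
\alg(G)\le cD+O(M^{3/4}),\qquad \opt_L(G)\ge D=\Omega(M).
\]
Letting $M\to\infty$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{th:netrand}}\label{app:netrand}

We give two random instances, both independent of the algorithm and made of rounds of fixed length. Each node has a position $\pi_u\in\{0,\dots,P\}$. The source is at $0$ and the sink is at $P$. With $A$ the number of online deliveries so far, let
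\[
\Lambda=A+\frac1P\sum_u\pi_ub_u .
\]
We use two facts.
\begin{enumerate}
\item[(i)] Moving a unit from position $i$ to position $i'$ raises $\Lambda$ by at most $(i'-i)/P$.
\item[(ii)] Changing the positions with fresh randomness raises $\Lambda$, in conditional expectation given the past, by at most $\frac KP\sum_u(\E[\Delta\pi_u])_+$.
\end{enumerate}
Since $A\le\Lambda$ and initially $\Lambda\le nK$, the expected increase of $\Lambda$ per round bounds the long-run number of deliveries per round. The offline schedule will make the same number of deliveries in every realization. Averaging then yields a fixed instance with the claimed ratio, up to an error that vanishes as the number of rounds grows.

\subsubsection{Proof of part (a)}

Choose integers $d\ge2$ and $P$ with $d/P=k/(K+k)$. The hypothesis gives $P\ge2Ld$. Between rounds, there is a group of $d$ loaded nodes at each position $d,\dots,P-1$, and a group of $d$ vacant nodes at each position $1,\dots,P-d$.

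Let $q=\lfloor(1-1/L)(P-1)\rfloor$. Then $P-1-q\ge(P-1)/L\ge2d-1$, so we can fix a set $J\subseteq\{d,\dots,P-d\}$ of size $q$. A round has four stages.
\begin{enumerate}
\item For each $i\in J$, offer for $k$ steps all arcs from the loaded group at $i$ to the vacant group at $i$.
\item For each other loaded group, offer its arcs to the sink for $k$ steps. For each other vacant group, offer its arcs from the source for $k$ steps.
\item Mark one uniformly random node in each group. In the loaded group at $i$, the marked node becomes vacant at $i-d+1$, and the others move to $i+1$. In the vacant group at $i$, the marked node becomes loaded at $i+d-1$, and the others move to $i-1$.
\item For each of the $d-1$ loaded nodes now at $P$, offer its arc to the sink for $k$ steps, and make it vacant at $P-d$. For each of the $d-1$ vacant nodes now at $0$, offer its arc from the source for $k$ steps, and make it loaded at $d$.
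\end{enumerate}
Every group receives one marked node. It also receives $d-1$ other nodes, from the adjacent group or from stage 4. The group sizes are thus restored.

\paragraph{Performance of the benchmark.}
In stages 1 and 2 the offline schedule uses the nodes that are about to be marked, and in stage 4 it uses every step. This produces exactly the changes of status described above. It makes $k(P-1-q)$ deliveries and $kq$ transfers per round. By the choice of $q$, its average path length is at most $L$.

\paragraph{Performance of the algorithm.}
By (i), stage 1 does not raise $\Lambda$. A position of $J$ would have contributed $k(P-i)/P+ki/P=k$ to stage 2. That stage therefore raises $\Lambda$ by at most
\[
\frac kP\sum_{i=d}^{P-1}(P-i)+\frac kP\sum_{i=1}^{P-d}i-kq=\frac{k(P-d)(P-d+1)}P-kq .
\]
In stage 3, every node has expected displacement zero. In stage 4 the offered arcs gain nothing, and the changes of position gain at most
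\[
\frac{Kd(d-1)}P=\frac{k(P-d)(d-1)}P .
\]
The total is $k(P-d-q)$, so
\begin{equation}\label{eq:ratio}
\CR_L(\alg)\le\frac{P-d-q}{P-1-q}=1-\frac{d-1}{\lceil(P-1)/L\rceil}.
\end{equation}
As $d\to\infty$, this tends to $1-Lk/(K+k)$.

\paragraph{One arc per step.}
In stage 1, offer each arc separately for $k$ steps. For each group of stage 2, add an initially vacant relay node, fixed at the position of that group. For a loaded group, offer each arc from the group to the relay for $k$ steps, and then the arc from the relay to the sink for $k$ steps. For a vacant group, offer the arc from the source to the relay for $k$ steps, and then each arc from the relay to the group for $k$ steps.

The bound on $\Lambda$ is unchanged. The offline schedule makes $2k(P-d-q)$ more transfers per round, which is at most two per delivery. Building the instance with $L-2$ in place of $L$ proves the claim.\qed

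\subsubsection{Proof of part (b)}

Let $d\ge3$ and $P=1+\lfloor2(L-1)(d-1)\rfloor\ge2d-1$. Put $\ell_i=\max(d,2d-1-i)$. Between rounds, each position $i\in\{1,\dots,P-1\}$ has a group of $\ell_i$ loaded nodes and a group of $\ell_{P-i}$ vacant nodes. A round has three stages.
\begin{enumerate}
\item At each position, offer each arc from a loaded node to a vacant node separately for $k$ steps.
\item Mark one uniformly random node in each group. In the loaded group at $i$, the marked node becomes vacant at $\max(i-d+1,0)$, and the others move to $i+1$. In the vacant group at $i$, the marked node becomes loaded at $\min(i+d-1,P)$, and the others move to $i-1$.
\item For each loaded node at $P$, offer its arc to the sink for $k$ steps, and make it vacant at $P-1$. For each vacant node at $0$, offer its arc from the source for $k$ steps, and make it loaded at $1$.
\end{enumerate}

\paragraph{The group sizes.}
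Position $0$ receives the $d-1$ marked loaded nodes from positions $1,\dots,d-1$, and the $d-1$ unmarked vacant nodes from position $1$. The new loaded group at $1$ thus has $2d-2=\ell_1$ nodes. For $2\le i\le P-1$, the loaded group at $i$ receives $\ell_{i-1}-1$ unmarked nodes, and one marked node if $i\ge d$. This gives $\ell_i$ nodes. The vacant groups are restored by symmetry.

\paragraph{Performance of the benchmark.}
The offline schedule transfers $k$ units between the two marked nodes at each position, and uses every step of stage 3. It makes $2k(d-1)$ deliveries and $k(P-1)$ transfers per round. By the choice of $P$, its average path length is at most $L$.

\paragraph{Performance of the algorithm.}
Every offered arc joins equal positions, so by (i) only changes of position can raise $\Lambda$. In stage 2, a loaded node at $i\le d-1$ has expected displacement $(2d-2-2i)/\ell_i$. The other loaded nodes have expected displacement zero. By symmetry, vacant nodes have nonpositive expected displacement. In stage 3, exactly $2(d-1)$ nodes move up, each by one position. By (ii), the expected increase of $\Lambda$ per round is at most
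\[
\frac KP\Bigl(\sum_{i=1}^{d-1}(2d-2-2i)+2(d-1)\Bigr)=\frac{Kd(d-1)}P .
\]
Hence $\CR_L(\alg)\le Kd/(2kP)$, which tends to $K/(4(L-1)k)$ as $d\to\infty$. The instance offers one arc per step.\qed

\subsection{Proofs of Corollaries~\ref{cor:buf}--\ref{cor:deg}}\label{app:cor}

\paragraph{Corollary~\ref{cor:buf}.}
Sufficiency is Theorem~\ref{th:net} with $\theta=k+1$. For necessity, put $r=K/(k+1)$ in the deterministic case and $r=K/k$ in the randomized case.
\begin{itemize}
\item If $r\ge2L-1$, Theorem~\ref{th:netdet} or Theorem~\ref{th:netrand}(a) gives $\varepsilon\ge L/(r+1)$, which is the stated condition.
\item If $1\le r<2L-1$, apply the same theorem with $L'=(r+1)/2<L$. Since $\opt_L\ge\opt_{L'}$, the ratio is at most $1/2<1-\varepsilon$.
\item If $r<1$, Theorem~\ref{th:hard} with $s=1$ bounds the ratio by $r/(r+1)<1/2$.
\end{itemize}

\paragraph{Corollary~\ref{cor:eq}.}
Take $\theta=k/(2L-1)$ in Theorem~\ref{th:net}. Then $L\theta/(K+\theta)=1/2$, so the guarantee is $\frac{\theta-1}{2k}=\frac1{4L-2}-\frac1{2k}$. The upper bound is Theorem~\ref{th:netrand}(b).

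\paragraph{Corollary~\ref{cor:deg}.}
Use the instance of Theorem~\ref{th:netrand}(a) with $K=k$, $L=1$, $P=2d$ and $q=0$. It has $2d^2$ nodes and no transfers. Each of its steps is a request or a refill involving at most $d$ nodes. The bound \eqref{eq:ratio} equals $d/(2d-1)$.\qed

\end{document}
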